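\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\BR}{\mathbb R}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{fact}{\bf Fact}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{The Complexity of Multi-Robot Coordination through Range-Limited Local Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A natural way to coordinate robots is to let each one select its best point within sensing range and to steer the team to the mean of these local targets. The team can then rest only at a point that equals the mean of the targets sensed there. This paper shows that such points are hard to find, even when all costs are smooth and strongly convex. For quadratic costs, with the team size $N$ and the dimension $q$ part of the input, the problem is PPAD-complete at inverse-polynomial accuracy. For fixed $3\le N\le q$, a large enough constant condition number, and a range that is short compared with the spread of the minimisers, accuracy $\varepsilon$ takes $\varepsilon^{2-N}$ deterministic first-order queries, up to logarithmic factors. In the same regime the mean-target flow reproduces any $C^2$ vector field on a ball of dimension $N-1$, up to scale. In particular, three robots in space can circle for ever. The results also hold when the targets are clipped gradient steps.
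\end{abstract}

\keywords{Cooperative Control, Distributed Optimisation, Source Seeking, Directional Equilibrium, PPAD}

\maketitle

\section{Introduction}

Multi-robot controllers are commonly built in layers. A sensing layer gives each robot a target, an optimisation layer reconciles the targets, and a regulator tracks the result. Dong \textit{et al.} \cite{dong} designed the last two layers for heterogeneous linear robots and analysed them for fixed targets. They also described how to close the loop: each robot takes the best point within its sensor range as its target, and updates it as the team moves. This paper asks what that closed loop computes when the robots have different objectives, and how fast any method can compute it.

The question appears to be one of convex optimisation. Each target solves a convex problem, and so does the mean of the targets. However, a target on the edge of the sensing range shows where a robot wishes to go and not how much it would gain. The team therefore balances unit vectors, and their sum need not be the gradient of any function. The same balance defines directional equilibria in collective choice \cite{chung,garg} and the fixed points of gradient descent with individually clipped gradients \cite{song}.

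We show that this balance has the full difficulty of Brouwer's fixed point theorem. Our contributions are the following.
\begin{enumerate}
\item For strongly convex quadratic costs, with $N$ and $q$ part of the input, finding an approximate rest point is PPAD-complete (Theorem~\ref{thm:quad}). No protocol can do it in polynomial time unless the same is possible for Nash equilibria.
\item For fixed $3\le N\le q$, the deterministic query complexity is $\varepsilon^{2-N}$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The algorithm uses gradients, and assumes that the minimisers are spread more widely than the range. The lower bound needs a short range and a large enough constant condition number. Minimising the sum of the same costs takes only $O(\log(1/\varepsilon))$ queries.
\item Under the conditions of the lower bound, the mean-target flow reproduces any $C^2$ vector field on a ball of dimension $N-1$, up to scale (Theorem~\ref{thm:univ}). As a result, the loop described in \cite{dong} can fail to converge with three robots in $\BR^3$ (Corollary~\ref{cor:cycle}).
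\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} contains the algorithm and the lower bounds. Section~\ref{sec:case} applies them to the closed loop, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Choosing a common point by adding bounded moves goes back to Hylland and Zeckhauser \cite{hz}. Chung and Duggan studied the points at which normalised gradients cancel \cite{chung}. They proved existence and Pareto optimality, and identified these points with geometric medians for Euclidean preferences. Garg \textit{et al.} let voters select their favourite point in a ball \cite{garg}. They proved convergence for several structured families of utilities. For general utilities they gave conditions under which a limit, if there is one, is a directional equilibrium.

In optimisation, Carmon \textit{et al.} analysed an oracle that minimises a single convex function over a ball \cite{carmon}. Song \textit{et al.} showed that clipped gradients descend a modified convex loss for generalised linear models, and that they need not form a gradient field in general \cite{song}. To our knowledge, the complexity of finding rest points has not been determined in any of these models. Table~\ref{tab} shows the position of this paper.

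Several of our ideas have precedents. Searching over welfare weights is Negishi's method \cite{negishi}. Theorem~\ref{thm:univ} is in the spirit of the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{debreu}, and of the universality of replicator dynamics \cite{andrade}. Chen \textit{et al.} proved PPAD-hardness for a different scheme of Hylland and Zeckhauser, which allocates private goods \cite{ccpy}.

\begin{table}[h]
\caption{Results on the averaging of local targets.}\label{tab}
\resizebox{\columnwidth}{!}{
\begin{tabular}{|l|l|l|l|}
\hline
Costs & Existence & Dynamics & Complexity\\ \hline
Euclidean & \cite{chung} & \cite{garg} & convex problem\\ \hline
Strongly convex & \cite{chung} & \textbf{this paper} & \textbf{this paper}\\ \hline
\end{tabular}}
\end{table}

\section{Preliminaries}\label{sec:pre}
\textit{Notations:} Norms are Euclidean unless marked otherwise. $\mathcal B(y,r)$ is the closed ball of radius $r$ about $y$, and $\Pi_K$ is the projection onto a convex set $K$. We write $t^{\pm}=\max\{\pm t,0\}$, and a bar denotes an average over the robots.

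\subsection{Optimal Coordination}
There are $N$ robots with outputs $y_i\in\BR^q$.

\begin{assumption}\label{a:graph}
The robots communicate over a connected undirected graph with Laplacian $\mathcal L=[l_{ij}]$.
\end{assumption}

\begin{assumption}\label{a:cost}
Robot $i$ has a $C^2$ cost $f_i$ with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$. Its minimiser $p_i$ is called its \emph{source}, and $\kappa=L/\mu$.
\end{assumption}

For a range $r>0$, we consider two ways of producing a target:
\begin{align}
\text{ball sensor:}\quad&T_i(y)=\arg\min_{x\in\mathcal B(y,r)}f_i(x),\label{e:ball}\\
\text{clipped sensor:}\quad&T_i(y)=y-\frac{r\nabla f_i(y)}{\max\{r,\|\nabla f_i(y)\|\}}.\label{e:clip}
\end{align}
The first is the sensor of the pollution example in \cite{dong}. Its target $x$ is characterised by $\|y-x\|\le r$ and
\begin{equation}\label{e:kkt}
\nabla f_i(x)=m(y-x),\quad m\ge0,\quad m(r-\|y-x\|)=0.
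\end{equation}
With targets updated at every step, the high-level algorithm of \cite{dong} reads
\begin{equation}\label{e:loop}\small
\begin{aligned}
y_i(k+1)&=y_i-\beta\Big[\sum_jl_{ij}(y_j+\lambda_j)+2\big(y_i-T_i(y_i)\big)\Big],\\
\lambda_i(k+1)&=\lambda_i+\beta\sum_jl_{ij}y_j,
\end{aligned}
\end{equation}
where the right-hand sides are evaluated at time $k$.

\subsection{Problem Formulation}
Under Assumption~\ref{a:graph}, the equilibrium outputs of \eqref{e:loop} are exactly those with $y_1=\dots=y_N=y$ and $\bar T(y)=y$. We call $y$ an \emph{$\varepsilon$-rest point} if $\|\bar T(y)-y\|\le\varepsilon r$. Equivalently, $\|F(y)\|\le N\varepsilon$, where
\begin{equation}
F(y)=\sum_{i=1}^Nd_i(y),\qquad d_i(y)=\frac{y-T_i(y)}{r}.
\end{equation}
Note that $\|d_i\|\le1$.

A \emph{query} names a robot $i$ and a point $y$, and returns $T_i(y)$, $f_i(y)$ and $\nabla f_i(y)$. A deterministic protocol in which each robot takes one reading per step makes $N$ queries per step. Query lower bounds therefore apply to it, whatever its graph and the robots' dynamics. We count queries over the class $\mathcal C(\mu,L,r)$ of instances that satisfy Assumption~\ref{a:cost} and
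\begin{equation}\label{e:spread}
\|p_i\|\le1,\qquad \frac1N\sum_i\|p_i-\bar p\|^2\ge4r^2 .
\end{equation}

Assumption~\ref{a:cost} gives the angle bound
\begin{equation}\label{e:angle}
\langle\nabla f_i(x),x-p_i\rangle\ge\kappa^{-1}\|\nabla f_i(x)\|\,\|x-p_i\| .
\end{equation}

\begin{lemma}\label{l:basic}
Let Assumption~\ref{a:cost} hold, and put $P=\max_i\|p_i\|$ and $R_0=4\kappa(P+r)+r/\mu$. For either sensor:
\begin{enumerate}
\item[(a)] $T_i$ is $\max\{\kappa,1+L\}$-Lipschitz;
\item[(b)] $\langle d_i(y),y\rangle\ge\|y\|/(2\kappa)$ whenever $\|y\|\ge R_0$;
\item[(c)] $\bar T$ maps $\mathcal B(0,R_0+r)$ into itself, so a rest point exists.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The step in \eqref{e:clip} is the projection of $\nabla f_i$ onto $\mathcal B(0,r)$, so it is $L$-Lipschitz. For \eqref{e:ball}, take two points, and let $\Delta y,\Delta x,\Delta g$ be the differences of the points, of their targets and of the gradients at the targets. By \eqref{e:kkt}, $\nabla f_i(x)$ is normal to $\mathcal B(0,r)$ at $y-x$. Hence $\langle\Delta g,\Delta y-\Delta x\rangle\ge0$, and
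$\mu\|\Delta x\|^2\le\langle\Delta g,\Delta y\rangle\le L\|\Delta x\|\|\Delta y\|$.

(b) Here $d_i(y)$ is the unit gradient at some $x\in\mathcal B(y,r)$. By \eqref{e:angle}, $\langle d_i,y\rangle\ge\|y\|/\kappa-2(P+r)\ge\|y\|/(2\kappa)$.

(c) If $\|y\|\ge R_0$, then (b) gives $\|T_i(y)\|^2\le\|y\|^2-r\|y\|/\kappa+r^2\le\|y\|^2$. Otherwise $\|T_i(y)\|\le R_0+r$.
\end{proof}

\subsection{Fixed Points and Games}
PPAD is the class of search problems for which the computation of Brouwer fixed points and Nash equilibria is complete \cite{papa,rubinstein}. We use four published results. A $\delta$-fixed point of $g$ is a point $u$ with $\|g(u)-u\|\le\delta$.

\begin{fact}[\cite{hpv,cd08}]\label{f:query}
Fix $n\ge2$ and $\Lambda\ge2$. The number of evaluations that a deterministic algorithm needs to find a $\delta$-fixed point of a $\Lambda$-Lipschitz self-map of a cube in $\BR^n$ is $\Theta(\delta^{1-n})$ as $\delta\to0$.
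\end{fact}

\begin{fact}[\cite{cd09}]\label{f:2d}
The same problem is PPAD-hard for $n=2$, when the map is given by a circuit and $\delta$ is given in binary.
\end{fact}

\begin{fact}[\cite{rubinstein,pure}]\label{f:game}
There is a constant $\alpha\in(0,1)$ for which the following is PPAD-hard. The input is a rational matrix $M\in\BR^{q\times q}$ with zero diagonal and a rational vector $b$, with $\sum_l|M_{jl}|+|b_j|\le1$ for all $j$. The task is to find $u\in[-1,1]^q$ such that, for all $j$,
\[
u_j\ne-1\Rightarrow(Mu+b)_j\le\alpha,\quad u_j\ne1\Rightarrow(Mu+b)_j\ge-\alpha .
\]
\end{fact}
This is a well-supported approximate equilibrium of a two-action polymatrix game, with $(Mu+b)_j$ the payoff difference of player $j$.

\begin{fact}[\cite{ey}]\label{f:in}
Finding a $\delta$-fixed point is in PPAD for any family of self-maps of cubes that can be evaluated to a requested precision in polynomial time and whose Lipschitz constants have polynomially many bits.
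\end{fact}

\section{Algorithm Development and Complexity Analysis}\label{sec:main}

\subsection{Searching over Weights}
The algorithm reduces the problem to a fixed point in $N-1$ dimensions, however large $q$ is.

\begin{theorem}\label{thm:upper}
Fix $N\ge2$, $\mu$, $L$ and $r$. For either sensor, a deterministic algorithm finds an $\varepsilon$-rest point of every instance in $\mathcal C(\mu,L,r)$ with $O(\varepsilon^{2-N}\operatorname{polylog}(1/\varepsilon))$ queries. The constants do not depend on $q$.
\end{theorem}
\begin{proof}
We construct a Lipschitz self-map $\Gamma$ of an $(N-1)$-dimensional simplex $K$ with two properties. It can be evaluated to precision $\delta$ with $\operatorname{polylog}(1/\delta)$ queries, and each of its $\delta$-fixed points yields an $O(\delta)$-rest point.

This suffices. Extend $\Gamma$ to a cube by composing it with $\Pi_K$, and interpolate its computed values multilinearly on a grid of mesh $\delta$. The interpolant is $O(1)$-Lipschitz and within $O(\delta)$ of the true map. Apply Fact~\ref{f:query} to it, or bisection if $N=2$.

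We also note a consequence of \eqref{e:angle}. If a function has condition number at most $\kappa$ and its minimiser lies in the unit ball, then its gradient has positive inner product with $y$ for $\|y\|>\kappa+1$. Every convex combination of such functions therefore has its minimiser in $\mathcal B(0,\kappa+1)$.

\emph{Clipped sensor.} For $w$ in the probability simplex, let $y(w)$ minimise $\sum_iw_if_i$. This point is bounded and Lipschitz in $w$, and gradient descent computes it. Put
\[
\omega_i=\frac1{\max\{r,\|\nabla f_i(y(w))\|\}},\qquad\Gamma_i(w)=\frac{\omega_i}{\sum_j\omega_j}.
\]
The $\omega_i$ are bounded above and away from zero, so $\Gamma$ is Lipschitz. Since $\sum_iw_i\nabla f_i(y(w))=0$,
\[
F(y(w))=\Big(\sum_j\omega_j\Big)\sum_i(\Gamma_i(w)-w_i)\nabla f_i(y(w)),
\]
which is $O(\delta)$ at a $\delta$-fixed point.

\emph{Ball sensor.} Put $S=2NL(\kappa+2)/r$ and $S'=S(1+Nr^2)$. For $m\in[0,S']^N$, consider the equations
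\begin{equation}\label{e:msys}
\nabla f_i(x_i)=m_ia_i,\qquad a_i=y-x_i,\qquad\sum_ia_i=0 .
\end{equation}
The first two define $a_i$ as a function of $y$. It is the gradient of a Moreau envelope with minimiser $p_i$ and Hessian between $\mu/(\mu+m_i)$ and $L/(L+m_i)$. The third says that $y$ minimises the sum of these envelopes. So \eqref{e:msys} has a unique solution, which is $C^1$ and Lipschitz in $m$ and can be computed by nested gradient descent. Moreover $\|y\|\le\kappa+1$, so
\begin{equation}\label{e:abound}
\|a_i\|\le L(\kappa+2)/(L+m_i).
\end{equation}

It remains to enforce \eqref{e:kkt}, and we eliminate one of the $N$ unknowns by monotonicity. Let $K=\{w:\sum_iw_i=1,\ w_i\ge-r^2\}$. For $w\in K$ and $s\in[0,S]$, take $m_i=sw_i^+$ and define
\[
G_i(w,s)=\|a_i\|^2+w_i^--r^2,\qquad G=\sum_iG_i .
\]
By \eqref{e:spread}, $G(w,0)\ge3Nr^2$.

Stack the vectors and write $a=-Zx$, where $Z$ is the orthogonal projector that subtracts the mean. Let $I=\{i:w_i>0\}$, so that $x_i=p_i$ outside $I$. For $s>0$, differentiating \eqref{e:msys} in $s$ gives
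\[
(D+Z_{II})\,s\,\partial_sx_I=a_I,\qquad D=\operatorname{diag}_{i\in I}\big(\nabla^2f_i(x_i)/m_i\big).
\]
Using $Z_{II}\preceq I$ and $m_i\|a_i\|\ge\mu\|x_i-p_i\|$, we obtain
\begin{align*}
s\,\partial_sG&=-2a_I^T(D+Z_{II})^{-1}a_I\\
&\le-2\sum_{i\in I}\frac{m_i\|a_i\|^2}{L+m_i}\le-\frac{2\mu^2\|x-p\|^2}{S'(L+S')}.
\end{align*}
Thus $G$ is nonincreasing in $s$. Where $G\le Nr^2$ we have $\|Zx\|^2\le2Nr^2$, whereas $\|Zp\|^2\ge4Nr^2$. There $\|x-p\|\ge(2-\sqrt2)r$, and so $\partial_sG\le-c$ for a constant $c>0$.

Let $s(w)$ be the zero of $G(w,\cdot)$, or $S$ if there is none. By the slope bound, $s(w)$ is Lipschitz and can be computed by bisection. Put $g_i(w)=G_i(w,s(w))$, so that $\sum_ig_i\ge0$, and set $\Gamma(w)=\Pi_K(w+g(w))$.

Let $w$ be a $\delta$-fixed point with $\delta$ small. For some scalar $\gamma$ we have $\Gamma_i=\max\{-r^2,w_i+g_i-\gamma\}$. Hence $g_i\le\gamma+\delta$ for all $i$. Also $g_i\ge\gamma-\delta$ if $\Gamma_i>-r^2$. If $\Gamma_i=-r^2$, then $w_i^-\ge r^2-\delta$ and so $g_i\ge-\delta$.

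Choose $j$ with $w_j\ge1/N$, so that $\Gamma_j>-r^2$. If $s(w)=S$, then \eqref{e:abound} gives $g_j\le-3r^2/4$. Every $g_i\le g_j+2\delta$ would then be negative, which is impossible. So $\sum_ig_i=0$. It follows in turn that $\gamma\ge-\delta$, that $g_i\ge-2\delta$, and that $|g_i|\le2N\delta$ for all $i$.

Therefore $\|a_i\|=r+O(\delta)$ if $m_i>0$, and $\|a_i\|\le r+O(\delta)$ if $m_i=0$. By \eqref{e:kkt}, $x_i$ is the exact target of a point within $O(\delta)$ of $y$. Lemma~\ref{l:basic}(a) gives $T_i(y)=x_i+O(\delta)$. Since $\bar x=y$, this is an $O(\delta)$-rest point.
\end{proof}

\subsection{Lower Bounds for a Fixed Team}
In this subsection $N,q\ge3$ and $n=\min\{N,q\}-1$. The analysis has three steps. Step~\ref{s1} converts clipped sensors into ball sensors. Step~\ref{s2} builds a prescribed vector field into the costs. Step~\ref{s3} draws the consequences.

\subsubsection{}\label{s1}
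The conversion moves every level set inwards by $r$.

\begin{lemma}\label{l:convert}
Let $f$ be $C^2$ with $\frac12I\preceq\nabla^2f\preceq L_0I$, and let $f(y)=\frac12\|y-p\|^2$ on $\mathcal B(p,\frac12)$. Let $r\le1/(32L_0)$ and $\nu=\nabla f/\|\nabla f\|$. Then there is a $C^2$ cost $\hat f$, with source $p$ and $\frac14I\preceq\nabla^2\hat f\preceq(2L_0+1)I$, whose ball targets are the clipped targets of $f$.

For $\|x-p\|\le\frac14$ we have $\hat f(x)=f(x)$. For other $x$, the value and gradient of $\hat f$ at $x$ are explicit functions of those of $f$ at the fixed point $y(x)$ of $y\mapsto x+r\nu(y)$. This map is a $\frac12$-contraction of $\mathcal B(x,r)$.
\end{lemma}
\begin{proof}
Put $f^\sharp(x)=\max_{\mathcal B(x,r)}f$ and $\hat f=\frac12(\sqrt{2f^\sharp}-r)^2$. As a maximum of translates of $f$, the function $f^\sharp$ is $\frac12$-strongly convex. On $\mathcal B(p,\frac12-r)$ we have $\hat f=\frac12\|x-p\|^2$.

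Let $\|x-p\|\ge\frac14$. On $\mathcal B(x,r)$ we have $\|\nabla f\|\ge\frac1{16}$ and hence $\|D\nu\|\le16L_0$, which gives the contraction. Any maximiser of $f$ on this ball is its fixed point. So $y(x)$ is $C^1$ with $\|Dy\|\le2$, and $\nabla f^\sharp(x)=\nabla f(y(x))$. In particular $\nabla^2f^\sharp\preceq2L_0I$. Writing $s=\sqrt{2f^\sharp}\ge\frac14$,
\[
\nabla^2\hat f=(1-r/s)\nabla^2f^\sharp+rs^{-3}\nabla f^\sharp(\nabla f^\sharp)^T .
\]
Since $\|\nabla f^\sharp\|^2\le L_0s^2$, the Hessian bounds follow.

If $\|y-p\|\le\frac38$, both targets are those of $\frac12\|\cdot-p\|^2$, for which the two sensors agree. Otherwise the clipped target $x=y-r\nu(y)$ has $\|x-p\|\ge\frac14$ and $y(x)=y$. Then $\nabla\hat f(x)$ is a positive multiple of $y-x$, which is \eqref{e:kkt}.
\end{proof}

\subsubsection{}\label{s2}
We now work in $\BR^{n+1}$, with coordinates $y=(x,z)\in\BR^n\times\BR$, and place all sources in the plane $z=0$. Tilting a robot's unit gradient out of this plane shortens its component within the plane. If the tilts sum to zero, the plane remains invariant and the tilts act as adjustable weights.

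Fix a radial, piecewise polynomial $C^2$ cutoff $\chi$ with values in $[0,1]$. It equals $1$ at arguments of norm at most $\frac12$, and $0$ at arguments of norm at least $1$. Let $U=\{\|x\|\le\frac18,\ |z|\le\frac18\}$.

\begin{lemma}\label{l:embed}
There are constants $L_0,\rho,c_0>0$, a point $x^0$ with $\|x^0\|+\rho<\frac18$, and a strongly monotone field $B$ on $\{\|x\|\le\frac18\}$ with $B(x^0)=0$, all depending only on $N$ and $n$, with the following property.

Write $u=(x-x^0)/\rho$. Let $0<\delta\le1$, and let $v:\BR^n\to\BR^n$ be $C^2$ with $\|D^jv\|\le\delta^{1-j}$ for $j=0,1,2$. Then there are costs $f_1,\dots,f_N$ as in Lemma~\ref{l:convert}, whose sources are fixed unit vectors with sum zero. For the clipped sensor and every $r\le1/(32L_0)$, they satisfy:
\begin{enumerate}
\item[(a)] $\|F\|\ge c_0$ outside $U$.
\item[(b)] On $U$, the field $F$ is independent of $r$, and its last component has $\partial_zF_z\ge\frac1{16}$.
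\item[(c)] For $\|x\|\le\frac18$ we have $F(x,0)=(V(x),0)$, where
\[
V(x)=(1-\chi(u))B(x)+\rho\chi(u)v(u).
\]
\item[(d)] Near any point $(x,z)$, the costs are determined by $v$ near $u$. Their gradients differ by $O(\delta)$ from those obtained with $v=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $a,A,K,R,\rho$ below are chosen in that order.

\emph{Sources.} Take unit vectors $p_1,\dots,p_N$ that span $\BR^n$ and sum to zero. To obtain them, start from a regular simplex and repeatedly split a vector into two unit vectors that add up to it. The field $F^E$ of the costs $\frac12\|y-p_i\|^2$ is the gradient of a convex function and vanishes at $0$. It is strongly monotone on $\mathcal B(0,\frac18)$, because the sources are not collinear. Monotonicity along rays gives $\|F^E\|\ge2c_0$ outside this ball, with $c_0$ independent of $r$.

\emph{Tilts.} Let $e_i(x)=(x-p_i)/\|x-p_i\|$, and for $|t_i|<1$ put
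\[
\eta_i(x,t)=\|x-p_i\|\,t_i/\sqrt{1-t_i^2}.
\]
If $\nabla f_i(x,0)=(x-p_i,\eta_i(x,t))$, the unit gradient is $(\sqrt{1-t_i^2}\,e_i,\,t_i)$. For $t$ in the subspace $\mathcal H=\{\sum_it_i=0\}$, this gives
\begin{equation}\label{e:E}
F(x,0)=(E(x,t),0),\qquad E(x,t)=\sum_i\sqrt{1-t_i^2}\,e_i(x).
\end{equation}
Put $t^0=a(1,\dots,1,1-N)\in\mathcal H$ and $B(x)=E(x,t^0)$, and define
\[
f_i^0(y)=\tfrac12\|y-p_i\|^2+z\chi(4z)\chi(4x)\eta_i(x,t^0).
\]
The added term has $C^2$ norm $O(a)$ and vanishes for $\|y\|\ge\frac12$. The field $B$ is strongly monotone for the same reason as $F^E$. For small $a>0$, it has a zero $x^0$ with $\|x^0\|\le\frac1{16}$, and $\|\nabla^2f_i^0-I\|\le\frac1{16}$.

\emph{The tilts control the whole field.} We claim that $\partial_tE(x^0,t^0)$ maps $\mathcal H$ onto $\BR^n$. If $\xi$ is orthogonal to the image, then
$t_i^0\langle e_i,\xi\rangle/\sqrt{1-(t_i^0)^2}$ equals one constant $b$ for all $i$. Hence
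\[
0=\langle B(x^0),\xi\rangle=b\sum_i\frac{1-(t_i^0)^2}{t_i^0}=\frac ba\Big(N-1-\frac1{N-1}\Big).
\]
Since $N\ge3$, we get $b=0$. The $e_i(x^0)$ span $\BR^n$, so $\xi=0$.

Restrict $t-t^0$ to an $n$-dimensional subspace of $\mathcal H$ on which this derivative is invertible. The implicit function theorem gives a smooth map $\tau(x,W)\in\mathcal H$, defined near $(x^0,0)$, with
\[
E(x,\tau(x,W))=W,\qquad\tau(x,B(x))=t^0 .
\]
Put $H_i(x,W)=\eta_i(x,\tau(x,W))$ and $V_0=(1-\chi(u))B$. For $\|u\|\le1$, define
\begin{align*}
h_{i1}(x)&=H_i(x,V_0(x))-H_i(x,B(x)),&\ell_1&=\rho,\\
h_{i2}(x)&=H_i(x,V(x))-H_i(x,V_0(x)),&\ell_2&=\rho\delta .
\end{align*}
These are well defined for small $\rho$, since $B,V_0,V$ are $O(\rho)$ there. They extend by zero to $C^2$ functions. The $j$th derivatives of $V_0-B$ and $V-V_0$ are $O(\ell_1^{1-j})$ and $O(\ell_2^{1-j})$ respectively. The chain rule then gives
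\begin{equation}\label{e:h}
\|D^jh_{is}\|\le C\ell_s^{1-j},\qquad j=0,1,2,\quad s=1,2,
\end{equation}
with $C$ independent of $\rho$, $\delta$ and $v$.

\emph{Extension off the plane.} For $A\ge1$, let
\[
\psi_i(x,z)=\sum_{s=1}^2z\,\chi(Az/\ell_s)\,h_{is}(x).
\]
It is supported in $Q=\{\|u\|\le1,\ |z|\le\rho\}$, and $\nabla\psi_i(x,0)=(0,h_{i1}+h_{i2})$. By \eqref{e:h}, the gradient of its $s$th term is $O(\ell_s)$, and
\[
\partial_{xx}\psi_i=O(1/A),\quad\partial_{xz}\psi_i=O(1),\quad\partial_{zz}\psi_i=O(A).
\]
Fix $A$ so that $\|\partial_{xx}\psi_i\|\le\frac1{16}$.

\emph{Restoring convexity.} For any $K>0$ there is a compactly supported $C^2$ function $\zeta$ with $\zeta(s)=Ks^2/2$ on $[-1,1]$ and $\zeta''\ge-\frac1{16}$. Indeed, extend the parabola to a convex function of bounded slope and multiply it by a sufficiently wide cutoff. Define
\[
\gamma(x,z)=\rho^2\zeta(z/\rho)\chi(u/R),\qquad f_i=f_i^0+\psi_i+\gamma .
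\]
Choose $R\ge2$, depending on $K$, so that $\|\partial_{xx}\gamma\|$ and $\|\partial_{xz}\gamma\|$ are at most $\frac1{16}$. Then $\partial_{xx}f_i\succeq\frac{13}{16}I$ everywhere. Outside $Q$ we have $\|\partial_{xz}f_i\|\le\frac18$ and $\partial_{zz}f_i\ge\frac78$. On $Q$ we have $\|\partial_{xz}f_i\|\le C_1$ and $\partial_{zz}f_i\ge K-C_1$, where $C_1$ does not depend on $K$. For large $K$ it follows that, everywhere,
\begin{equation}\label{e:hess}
\tfrac12I\preceq\nabla^2f_i\preceq L_0I,\qquad\|\partial_{xz}f_i\|\le\partial_{zz}f_i ,
\end{equation}
with $L_0$ independent of $\rho$, $\delta$ and $v$. Finally, take $\rho$ so small that $\psi_i$ and $\gamma$ are supported in the interior of $U$ and $\|\nabla(\psi_i+\gamma)\|\le a$.

\emph{Verification.} Outside $U$ we have $f_i=f_i^0$, so $\|F-F^E\|=O(a)$. This gives (a) for small $a$.

On $U$ and for small $a$, the vector $d_i=(d_x,d_z)$ is the unit gradient, with $|d_z|\le\frac12$ and $\|\nabla f_i\|\le2$. By \eqref{e:hess},
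\[
\partial_zd_z=\frac{(1-d_z^2)\partial_{zz}f_i-d_z\langle d_x,\partial_{xz}f_i\rangle}{\|\nabla f_i\|}\ge\frac{\partial_{zz}f_i}{8}\ge\frac1{16},
\]
which gives (b).

On the plane, $\nabla\gamma=0$. So the tilts are $\tau(x,V(x))$ for $\|u\|\le1$, and $t^0$ at the other points with $\|x\|\le\frac18$. Now \eqref{e:E} gives (c). Only $h_{i2}$ depends on $v$, and it vanishes when $v=0$, which gives (d).
\end{proof}

\subsubsection{}\label{s3}
If $q>n+1$, let $z'$ denote the remaining coordinates and add $\frac12\|z'\|^2$ to each cost. The field $F$ is unchanged on $z'=0$. For the ball sensor, we then apply Lemma~\ref{l:convert}, which leaves every target unchanged. With
\[
\mu_*=\tfrac14,\qquad L_*=2L_0+1,\qquad r_*=1/(32L_0),
\]
all resulting instances lie in $\mathcal C(\mu_*,L_*,r)$ for $r\le r_*$. These three constants depend only on $N$ and $n$.

\begin{theorem}\label{thm:univ}
Let $N,q\ge3$ and $n=\min\{N,q\}-1$. For every $C^2$ vector field $X$ on $\BR^n$ there is $c>0$ with the following property. For either sensor and every $r\le r_*$, some instance in $\mathcal C(\mu_*,L_*,r)$ satisfies
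\[
\bar T(y)-y=cr\,(X(u),0)\quad\text{at }y=(x^0+\rho u,0),\ \|u\|\le\tfrac12 .
\]
On this disc, the flow $\dot y=\bar T(y)-y$ is thus a rescaled copy of $\dot u=X(u)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:embed} with $\delta=1$ and $v=-c'\chi X$, where $c'>0$ is small enough for the derivative bounds. Since $\bar T(y)-y=-rF(y)/N$, part (c) gives the claim with $c=c'\rho/N$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $N,q\ge3$, a range $r\le r_*$, and either sensor.
\begin{enumerate}
\item[(a)] Every deterministic algorithm that finds $\varepsilon$-rest points on $\mathcal C(\mu_*,L_*,r)$ makes $\Omega(\varepsilon^{2-\min\{N,q\}})$ queries on some instance. In particular, Theorem~\ref{thm:upper} is optimal up to logarithms for $q\ge N$.
\item[(b)] Suppose that an instance promised to lie in this class is given by polynomial-time programs for $T_i,f_i,\nabla f_i$, and that $\varepsilon$ is given in binary. Then finding an $\varepsilon$-rest point is PPAD-hard, already for $N=q=3$.
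\end{enumerate}
\end{theorem}
\begin{proof}
Let $g$ be a $2$-Lipschitz self-map of a fixed cube $\mathcal K\subset\mathcal B(0,\frac14)\subset\BR^n$, and let $\delta\le\frac14$. Put
\[
X(u)=u-g(\Pi_{\mathcal K}u),\qquad X'=\Pi_{\mathcal B(0,\delta)}X .
\]
Both fields are $3$-Lipschitz. If $\|X(u)\|\le\delta$, then $\Pi_{\mathcal K}u$ is a $\delta$-fixed point of $g$, because $\Pi_{\mathcal K}$ is nonexpansive and fixes the values of $g$. For $\|u\|\ge\frac12$, the radial component of $X'$ is at least $\delta(\|u\|-\frac14)/(\|u\|+\frac14)\ge\delta/3$.

Sample $X'$ on a grid whose mesh is a small constant multiple of $\delta$. Combine the samples with the partition of unity formed by cubic B-splines. The result $\tilde v$ is $C^2$, and
\[
\|\tilde v-X'\|\le\delta/6,\qquad\|D^j\tilde v\|\le C\delta^{1-j}\quad(j=0,1,2).
\]
On any ball of radius $O(\delta)$, it is determined by $O(1)$ values of $g$. Apply Lemma~\ref{l:embed} to $v=\tilde v/C$.

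\emph{Rest points give fixed points.} Let $(x,z,z')$ be an $\varepsilon$-rest point, where $\varepsilon=c_1\delta$ and $c_1$ is a small constant. It is bounded by Lemma~\ref{l:basic}(b). The $z'$-component of $F$ is then $z'$ times a scalar bounded away from zero, so $z'=O(\varepsilon)$. Lemma~\ref{l:basic}(a) gives $F(x,z,0)=O(\varepsilon)$.

By Lemma~\ref{l:embed}(a), $(x,z)\in U$. By parts (b) and (c), $z=O(\varepsilon)$, and hence $V(x)=O(\varepsilon)$. For $\|u\|\ge\frac12$, the components of both $B(x)$ and $\rho v(u)$ along $u/\|u\|$ are at least a constant multiple of $\delta$. The same holds for their convex combination $V(x)$. For small $c_1$ we therefore have $\|u\|<\frac12$, where $V=\rho\tilde v/C$, and so $\|\tilde v(u)\|<\delta/2$. It follows that $\|X'(u)\|<\delta$, and thus $\|X(u)\|<\delta$.

\emph{Each query needs $O(1)$ values of $g$.} For all targets, and for the costs used with the clipped sensor, this follows from Lemma~\ref{l:embed}(d). For a converted cost $\hat f_i$, the answer is determined at the fixed point of the contraction in Lemma~\ref{l:convert}. By Lemma~\ref{l:embed}(d), this point is within $O(\delta)$ of the corresponding fixed point for $v=0$, which does not depend on $g$. So $O(1)$ values of $g$ again determine the answer exactly.

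Fact~\ref{f:query} now gives $\Omega(\delta^{1-n})$ queries, which is (a).

For (b), start from the planar map of Fact~\ref{f:2d}, and pad it with constant coordinates if $n>2$. The constants of the construction can be taken rational and its cutoffs piecewise polynomial. The point $x^0$, the map $\tau$ and the point $y(x)$ are computed by contraction iterations with fixed rates. So $T_i,f_i,\nabla f_i$ can be evaluated in time polynomial in the circuit size, $\log(1/\delta)$ and the number of requested digits.
\end{proof}

\begin{remark}
For $q<N$, Lemma~\ref{l:basic} and Fact~\ref{f:query} give an algorithm with $O(\varepsilon^{1-q})$ queries. When $3\le q<N$, the exponent of $1/\varepsilon$ thus lies between $q-2$ and $q-1$.
\end{remark}

\subsection{Quadratic Costs}
The costs above hide information in their fine structure. In a large team, the problem is hard even when every cost is an explicit quadratic.

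\begin{theorem}\label{thm:quad}
For either sensor, the following problem is PPAD-complete. The input consists of $N$, $q$, rational positive definite matrices $H_i$, rational sources $p_i$, and rational $r,\varepsilon>0$. The task is to find an $\varepsilon$-rest point for the costs
$f_i(y)=\frac12(y-p_i)^TH_i(y-p_i)$.
It remains hard when $N$, $\|H_i\|$, $\|H_i^{-1}\|$, $\|p_i\|$, $1/r$ and $1/\varepsilon$ are bounded by a fixed polynomial in $q$.
\end{theorem}
\begin{proof}
\emph{Membership.} The clipped target is explicit. The ball target satisfies
\begin{equation}\label{e:qball}
y-T_i(y)=(H_i+mI)^{-1}H_i(y-p_i),
\end{equation}
where $m\ge0$ is the least value for which the right-hand side has norm at most $r$. Bisection finds $m$ in polynomial time.

Let $\mathcal B$ be the invariant ball of Lemma~\ref{l:basic}(c), with its radius rounded up. Apply Fact~\ref{f:in} to $\bar T\circ\Pi_{\mathcal B}$ on a cube containing $\mathcal B$. If $y$ is an $\varepsilon r$-fixed point, then $\Pi_{\mathcal B}y$ is an $\varepsilon$-rest point.

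\emph{Construction.} Take $M,b$ from Fact~\ref{f:game}, with $q\ge2$. Let $\theta=cq^{-4}$ for a small rational constant $c$ depending only on $\alpha$, and let $r=\theta^6$. Here $e_j$ denotes a coordinate vector, and $j'$ is any fixed index other than $j$.

Robots come in opposed pairs with gradients $\pm e+\phi(y)$. In each pair, $e$ is a coordinate vector and $\phi$ is affine with a symmetric positive definite linear part. There are three kinds of pair.
\begin{itemize}
\item \emph{Walls.} For each $j$ and each $\sigma\in\{-1,1\}$, take $W=2q^2$ pairs with $e=e_{j'}$ and
\[
\phi(y)=\theta^{-2}(y_j-\sigma)e_j+\theta^4(y-y_je_j).
\]
\item \emph{Couplings.} For each $j\ne l$, take one pair with $e=e_l$ and
\[
\phi(y)=\theta^2vv^Ty+\theta^4y,\qquad v=e_l+\theta M_{jl}e_j .
\]
\item \emph{Biases.} For each $j$, take one pair with $e=e_{j'}$ and
\[
\phi(y)=\theta^3b_je_j+\theta^4y .
\]
\end{itemize}
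Then $N=8q^3+2q^2$. Put $\varepsilon=\alpha\theta^3/(2N)$, with $\alpha$ taken rational. All the stated quantities are polynomially bounded. Let $y$ be an $\varepsilon$-rest point, so that $\|F(y)\|\le\alpha\theta^3/2$.

\emph{The walls force $\|y\|_\infty<2$.} Suppose that $y_l=\|y\|_\infty\ge2$. The case $y_l\le-2$ is symmetric.

Consider a robot with diagonal Hessian and source $p$. By \eqref{e:clip} and \eqref{e:qball}, each component of its vector $d$ has the sign of the same component of $y-p$. With the other coordinates fixed, the $l$th component of $d$ is an odd function $D(t)$ of $t=(y-p)_l$. It is also nondecreasing. Indeed, as $|t|$ grows, $\|d\|$ does not decrease and the other components do not increase in modulus.

The sources of a wall pair are $\sigma e_j\mp\theta^{-4}e_{j'}$. If $l\ne j'$, both robots have $(y-p)_l>0$. If $l=j'$, they contribute $D(y_l+\theta^{-4})+D(y_l-\theta^{-4})\ge0$ to $F_l$. So no wall pair contributes negatively to $F_l$.

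Now take one of the $4W$ wall robots with $j=l$. Throughout $\mathcal B(y,r)$, its gradient has $l$th component at least $\theta^{-2}y_l/4$, and the remaining part has norm at most $y_l$. It therefore contributes at least $\frac12$ to $F_l$. Only $2q^2$ robots are not walls, so $F_l\ge2W-2q^2>1$. This is a contradiction.

\emph{The field for $\|y\|_\infty<2$.} All gradients have norm at least $\frac12$ here, and they vary by at most $\theta^{-2}r=\theta^4$ on $\mathcal B(y,r)$. For either sensor, $d_i$ is thus the unit gradient at $y$ up to $O(\theta^4)$. For small $\phi$,
\[
\frac{e+\phi}{\|e+\phi\|}+\frac{-e+\phi}{\|-e+\phi\|}=2(I-ee^T)\phi+O(\|\phi\|^2).
\]
Couplings and biases have $\|\phi\|=O(\theta^2)$. Up to $O(\sqrt q\,\theta^4)$, a coupling pair therefore contributes $2\theta^3M_{jl}y_le_j$ and a bias pair contributes $2\theta^3b_je_j$. The projection $I-ee^T$ has removed the symmetric counterpart $\theta^3M_{jl}y_je_l$, which is why $M$ need not be symmetric.

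Up to the same error, a wall pair contributes $2\varsigma((y_j-\sigma)/\theta^2)e_j$, where $\varsigma(s)=s/\sqrt{1+s^2}$. Summing over all pairs gives
\begin{equation}\label{e:field}
F_j(y)=2W\varphi(y_j)+2\theta^3(My+b)_j+O(q^4\theta^4),
\end{equation}
where $\varphi(t)=\varsigma((t+1)/\theta^2)+\varsigma((t-1)/\theta^2)$.

\emph{Recovering the equilibrium.} The function $\varphi$ is odd and increasing, and $\varphi(1)\ge\frac12$. So \eqref{e:field} forces $|y_j|<1$.

Since $0\le1-\varsigma(s)\le1/(2s^2)$ for $s>0$, we have $|\varphi(t)|\le2\theta^4/\alpha^2$ for $|t|\le1-\alpha/2$. Hence $y_j\ge-1+\alpha/2$ implies $2W\varphi(y_j)\ge-8q^2\theta^4/\alpha^2$. For small $c$, this term and the error in \eqref{e:field} total at most $\alpha\theta^3/2$. Therefore
\[
y_j\ge-1+\alpha/2\ \Rightarrow\ (My+b)_j\le\alpha/2 .
\]
Symmetrically, $y_j\le1-\alpha/2$ implies $(My+b)_j\ge-\alpha/2$.

Define $u$ by rounding each $y_j$ with $|y_j|>1-\alpha/2$ to the nearer of $\pm1$, and keeping the other coordinates. Then $\|u-y\|_\infty\le\alpha/2$, and so $\|M(u-y)\|_\infty\le\alpha/2$. Thus $u$ solves the problem of Fact~\ref{f:game}.
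\end{proof}

\begin{remark}
The reduction also shows that approximate directional equilibria of quadratic costs are PPAD-hard. There $d_i$ is the unit gradient, or any vector of norm at most one when $y=p_i$. The only new case is that $y$ is the source of a wall robot. Then the largest coordinate is $l=j'$, and the partner's unit gradient is $\operatorname{sign}(y_l)e_l$. So the pair's contribution still has the required sign.
\end{remark}

\section{Case Studies}\label{sec:case}
We close with two analytical examples for the loop \eqref{e:loop}.

\paragraph{Case A}
Suppose that all robots have the same source $p$, as in the pollution example of \cite{dong}. By \eqref{e:kkt} and \eqref{e:angle}, $\langle d_i(y),y-p\rangle>0$ for $y\ne p$, so $p$ is the only rest point. If instead the sources differ but $f_i=\frac12\|y-p_i\|^2$, then $F$ is the gradient of a convex function. Our hard instances have both distinct sources and non-spherical level sets. They do not contradict the results of \cite{dong} for fixed targets.

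\paragraph{Case B}
When both features are present, a small gain does not ensure convergence.

\begin{corollary}\label{cor:cycle}
Let $q=3$ and $N\ge3$, let Assumption~\ref{a:graph} hold, and let $0<\beta<1/\lambda_{\max}(\mathcal L)$. For either sensor and all sufficiently small $r$, there are an instance in $\mathcal C(\mu_*,L_*,r)$ and a nonempty open set of initial states from which the outputs of \eqref{e:loop} are bounded and do not converge.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:univ} to $X(u)=(\frac1{16}-\|u\|^2)u+Ju$, where $J$ is the rotation by a right angle. Let
\[
\Omega=\{\tfrac18\le\|u\|\le\tfrac38,\ |z|\le z_0\}.
\]
For small $z_0$, Lemma~\ref{l:embed}(b) and (c) show that $-F$ has no zero in $\Omega$ and points strictly inwards on each face. Near $\Omega$, the fields $d_i$ are Lipschitz and independent of $r$.

For a nonzero eigenvalue $\nu$ of $\mathcal L$, the corresponding mode of \eqref{e:loop} has matrix
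\[
\begin{bmatrix}1-\beta\nu&-\beta\nu\\ \beta\nu&1\end{bmatrix}.
\]
Its eigenvalues are complex, with squared modulus $1-\beta\nu+\beta^2\nu^2<1$. The input to this mode has norm at most $2\beta r\sqrt N$. Start with $\bar y$ in the interior of $\Omega$, and with all $\|y_i-\bar y\|$ and $\|\lambda_i-\bar\lambda\|$ less than $r$. Then $y_i-\bar y=O(r)$ at all times. While $\bar y(k)\in\Omega$,
\[
\bar y(k+1)=\bar y(k)-\frac{2\beta r}N\big(F(\bar y(k))+O(r)\big).
\]
For small $r$, these steps cannot leave $\Omega$, and their lengths are bounded away from zero.
\end{proof}

\section{Conclusions}\label{sec:con}
Averaging range-limited targets turns strongly convex costs into a general fixed point problem. The problem is PPAD-complete for quadratic costs when the team size and the dimension grow. For fixed $3\le N\le q$ and $r\le r_*$, it takes $\varepsilon^{2-N}$ deterministic queries on $\mathcal C(\mu_*,L_*,r)$, up to logarithms. A team that needs worst-case guarantees should therefore give its optimisation layer the slopes of the costs as well as the targets, and minimise their sum.

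Our lower bounds use a short range, and we have not optimised the condition number. We have not settled the planar case, the exact exponent for $q<N$, or whether targets alone suffice to attain the bound of Theorem~\ref{thm:upper}.

\end{document}
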